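# Paired Permutation Testing for F₁ in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The paired permutation test depends on a test set only through a small table of counts. Even so, exact algorithms for it slow down polynomially as the test set grows, and Monte Carlo sampling slows down exponentially as more digits of the $p$-value are requested. In this paper, we ask whether both costs can be avoided for $F_1$. We give a deterministic algorithm that takes the table for $N$ sentences of length at most $L$ and returns the $p$-value to within $2^{-b}$ in $L^2\,\mathrm{poly}(b,\log LN)$ time. The same bound holds for macro-$F_1$ with two classes. We then show that two natural extensions are #P-hard: bounding the relative error for $F_1$, and bounding the absolute error for macro-$F_1$ with three classes.

## 1 Introduction

The paired permutation test is a standard way to decide whether a difference in $F_1$ between two NLP systems is significant (Yeh, 2000; Dror et al., 2018). Anonymous (n.d.) computes its $p$-value exactly in $\mathcal O(LN^2)$ time for accuracy, but needs $\mathcal O(L^4N^5)$ time for $F_1$. Zmigrod et al. (2022) use the fast Fourier transform (FFT) to handle statistics of $d$ counts in $\tilde{\mathcal O}((LN)^d)$ time. They take $d=4$ for $F_1$, although $d=2$ suffices (§3).

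The data that matter to these algorithms fit in a table of $\mathcal O(L^2)$ counts, which can be collected while the systems are scored. Once we hold this table, why should a larger test set make the test much slower? Monte Carlo (MC) can sample from the table directly, but it needs about $4^b$ samples to deliver $b$ bits. We ask whether one algorithm can be polynomial in both $b$ and $\log N$. Tab. 1 gives the answer.

| Metric | Absolute error $2^{-b}$ | Relative error $2^{-b}$ |
|---|---|---|
| $F_1$ | $L^2\,\mathrm{poly}(b,\log LN)$ (Theorem 1) | #P-hard for $L=4$ (Theorem 2) |
| Macro-$F_1$, at least 3 classes | #P-hard for $L=1$ (Theorem 3) | #P-hard for $L=1$ (Theorem 3) |

*Table 1: The cost of computing the $p$-value from a table of counts written in binary.*

The closest earlier result concerns linear statistics. Chen et al. (2026, App. A) count knapsack solutions to high relative precision in time linear in the number of items plus nearly linear in the largest weight, and the accuracy test is such a count. For nonlinear statistics, Resin (2023) and Abraham (2026) accelerate multinomial and contingency table tests by working near the mean, and Abraham also replaces curved terms by secants on short blocks. Their costs remain powers of the sample size. Our main observation is that, for $F_1$, a *single* straight line classifies the likely outcomes correctly outside a strip whose area is polylogarithmic in $N$.

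We also draw on three established techniques. Fourier inversion for permutation tests goes back to Pagano and Tritchler (1983), and we use the sparse, covariance-adapted transform of Diakonikolas et al. (2016). We sum over polygons with the method of Barvinok (1994). Our hardness proofs start from the quadratic congruences of Manders and Adleman (1978).

## 2 Paired Permutation Test

Systems A and B produce outputs $\widehat{\mathbf a}$ and $\widehat{\mathbf b}$ on $N$ sentences of at most $L$ tokens. Let $t$ count true positives, and let $s$ count gold positives plus predicted positives. Then $F_1=2t/s$, which includes micro-averaged $F_1$. Macro-$F_1$ with $C$ classes is the mean of the $C$ scores obtained by treating each class as the positive one. We assume that every class occurs in the gold data, so no denominator vanishes.

A paired permutation is a uniformly random vector $\varepsilon\in\{\pm1\}^N$, where $\varepsilon_n=-1$ exchanges $\widehat a_n$ and $\widehat b_n$. Let $\Delta$ be the score of A minus that of B after the exchange, and let $o$ be the observed value of $|\Delta|$. The $p$-value is $p=\mathbb P(|\Delta|\ge o)$.¹ If $o=0$, then $p=1$. Otherwise, as negating $\varepsilon$ negates $\Delta$,

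$$p=2\,\mathbb P(\Delta\ge o).\tag{1}$$

**Definition 1.** *Let $v_n=\big(t(\widehat a_n)-t(\widehat b_n),\ s(\widehat a_n)-s(\widehat b_n)\big)\in\{-L,\dots,L\}^2$. The **summary** of an $F_1$ test consists of the distinct vectors $v_n$, their multiplicities, and the totals $T=t(\widehat{\mathbf a})+t(\widehat{\mathbf b})$ and $S=s(\widehat{\mathbf a})+s(\widehat{\mathbf b})$. For two-class macro-$F_1$, it also contains the totals $T_0,S_0$ of the other class.*

All counts are written in binary, and running times count bit operations.

¹ This is the usual convention. Anonymous (n.d.) sums the opposite tail, to which Theorem 1 applies with the same proof.

## 3 Fast Test for F₁

Let $X=\sum_n\varepsilon_nv_n$. The totals $T$ and $S$ do not depend on $\varepsilon$. Hence, when $X=(x,y)$, the difference in $F_1$ is

$$\Delta(x,y)=\frac{2(T+x)}{S+y}-\frac{2(T-x)}{S-y}=\frac{4(Sx-Ty)}{S^2-y^2}.\tag{2}$$

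The boundary $\Delta=o$ is a parabola. However, $\Delta$ is odd, so its Taylor expansion has no quadratic term. Write $|\cdot|$ for the maximum norm and put $D=\sum_n|v_n|$. We have $D\ge1$ whenever $o>0$.

**Proposition 1.** *For $F_1$ and for two-class macro-$F_1$, the summary determines a rational form $\ell(x,y)=\mu x-\mu'y$, with $\mu>0$, such that $|\Delta(w)-\ell(w)|\le3\mu|w|^3/D^2$ whenever $|w|\le D/2$.*

Define

$$B=100\big(b+\lceil\log_2 2LN\rceil\big),\qquad Y=\big\lceil\sqrt{2BLD}\big\rceil,\qquad\delta=3\mu Y^3/D^2.$$

Since $\sum_n|v_n|^2\le LD$, Hoeffding's inequality gives $\mathbb P(|X|>Y)\le4e^{-B}$. Suppose that $Y\le D/2$. By Proposition 1, the conditions $\Delta\ge o$ and $\ell\ge o$ agree on the square $[-Y,Y]^2$, except in the strip

$$G=\{(x,y):|y|\le Y,\ |\ell(x,y)-o|\le\delta\}.$$

Because $Y^2\le8BLD$, the size of the data cancels from its area:

$$\mathrm{area}(G)=12Y^4/D^2\le768B^2L^2.\tag{3}$$

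We therefore need only the probability of one polygon and a correction from $G$. We obtain both from a short trigonometric sum $g$ that approximates the distribution of $X$ on a parallelogram $W$. The procedure is given as `fast_test_F1` in Fig. 1.²

```
   def fast_test_F1(summary, b):
1    if o = 0: return 1
2    (W, g) ← sketch(summary, B)                          ▷ Lemma 1
3    V ← integer points of W ∩ [−Y, Y]²
4    if Y > D/2:
5      return 2 Σ { g(w) : w ∈ V, Δ(w) ≥ o }              ▷ Lemma 3
6    p_clear ← Σ { g(w) : w ∈ V, ℓ(w) > o + δ }           ▷ Lemma 2
7    p_strip ← Σ { g(w) : w ∈ V ∩ G, Δ(w) ≥ o }           ▷ Lemma 3
8    return 2 (p_clear + p_strip)
```

*Figure 1: Computing the $p$-value from a summary. We treat $\Delta(w)\ge o$ as false where a denominator of $\Delta$ is not positive.*

**Theorem 1.** *Given a summary for $F_1$ or two-class macro-$F_1$ and an integer $b\ge1$, `fast_test_F1` deterministically returns $p$ to within $2^{-b}$ in $L^2\,\mathrm{poly}(b,\log LN)$ time.*

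² Proofs for this section are in App. A.

### 3.1 Practical Implementation

The summary takes one pass over the outputs, and summaries of separate shards can be added. To decide whether $p<\alpha$, we double $b$ until the error interval excludes $\alpha$. When $p\ne\alpha$, this gives the decision of the exact test with $b=\mathcal O(1+\log(1/|p-\alpha|))$. Our contribution is theoretical: we have not implemented the algorithm or optimized the degree of the polynomial.

## 4 Limits of Fast Testing

Theorem 1 controls absolute error, allows only two classes in a macro-average, and is quadratic in $L$. We examine each restriction in turn, with proofs in App. B. Hardness is under polynomial-time Turing reductions. It concerns counts written in binary, so it is consistent with algorithms that are polynomial in $N$.

**Relative Error.** We can obtain $b$ significant bits by requesting about $b+\log_2(1/p)$ bits from Theorem 1. This is cheap unless $p$ is extremely small. For such $p$, no polylogarithmic algorithm exists unless $\mathrm{FP}=\#\mathrm P$.

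**Theorem 2.** *Given an $F_1$ summary with $L=4$, it is #P-hard to compute a floating-point number within a factor $1\pm1/N$ of $p$.*

In the proof, we make a contour of the null distribution follow the parabola closely. A long arc then contributes to $p$, and the integer points on that arc encode a hard count.

**More Classes.** With three classes, a rare class can supply curvature while another class supplies a fine scale on which to detect it. One prediction per item is enough.

**Theorem 3.** *Fix $C\ge3$ and $L=1$. Given the $C\times C\times C$ table that counts items by gold label and by the two predicted labels, it is #P-hard to compute the macro-$F_1$ $p$-value to within $1/N$.*

**Sentence Length.** Lowering the exponent of $L$ would give a faster algorithm for Subset Sum, even if we allowed polynomial dependence on $N$.

**Proposition 2.** *If the $F_1$ $p$-value can be computed to within $2^{-b}$ in $L^{2-\epsilon}\,\mathrm{poly}(N,b)$ time for some $0<\epsilon<2$, then Subset Sum with $n$ items and target $\tau$ can be solved in $\tau^{1-\epsilon/2}\,\mathrm{poly}(n)$ time.*

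We know of no such algorithm. This is a barrier and not a lower bound: the usual evidence against one (Abboud et al., 2019) assumes the strong exponential time hypothesis, which fell with the recent disproofs of the exponential time hypothesis (see MIT Hardness Group et al., 2026).

## 5 Conclusion

We showed that, once the outputs are summarized, the paired permutation test for $F_1$ can be computed to any absolute precision in time polynomial in the number of digits and polylogarithmic in the size of the test set. The same holds for macro-$F_1$ with two classes, while a third class makes the problem #P-hard. Relative precision is #P-hard already for $F_1$. We leave open the cost of relative precision for $F_1$ with $L\le3$ and for two-class macro-$F_1$.

## References

Amir Abboud, Karl Bringmann, Danny Hermelin, and Dvir Shabtay. 2019. SETH-based lower bounds for Subset Sum and bicriteria path. In *SODA*.

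Louis Abraham. 2026. Fast exact p-values for tests on counts. arXiv:2612.32871.

Chris Anderson and Marie Dillon Dahleh. 1996. Rapid computation of the discrete Fourier transform. *SIAM Journal on Scientific Computing*, 17(4).

Anonymous. n.d. Exact paired permutation testing algorithms for NLP systems. ACL submission.

Alexander Barvinok. 1994. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. *Mathematics of Operations Research*, 19(4).

Alexander Barvinok and James Pommersheim. 1999. An algorithmic theory of lattice points in polyhedra. In *New Perspectives in Algebraic Combinatorics*.

Lin Chen, Biyou Ma, Yuchen Mao, and Guochuan Zhang. 2026. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067.

Ilias Diakonikolas, Daniel Kane, and Alistair Stewart. 2016. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In *STOC*.

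Rotem Dror, Gili Baumer, Segev Shlomov, and Roi Reichart. 2018. The hitchhiker's guide to testing statistical significance in natural language processing. In *ACL*.

Kenneth Manders and Leonard Adleman. 1978. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences*, 16(2).

MIT Hardness Group, Josh Brunner, Erik Demaine, et al. 2026. ETH is dead, long live SH. arXiv:2611.02650.

Marcello Pagano and David Tritchler. 1983. On obtaining permutation distributions in polynomial time. *Journal of the American Statistical Association*, 78(382).

Johannes Resin. 2023. A simple algorithm for exact multinomial tests. *Journal of Computational and Graphical Statistics*, 32(2).

Janos Simon. 1977. On the difference between one and many. In *ICALP*.

Alexander Yeh. 2000. More accurate tests for the statistical significance of result differences. In *COLING*.

Ran Zmigrod, Tim Vieira, and Ryan Cotterell. 2022. Exact paired-permutation testing for structured test statistics. In *NAACL*.

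## A Proofs for Section §3 (Fast Test for F₁)

**Proof of Proposition 1.** For $F_1$, take $\mu=4/S$ and $\mu'=4T/S^2\le\mu$. By (2), $\Delta-\ell=\ell\,y^2/(S^2-y^2)$. Each $|v_n|$ is at most the number of positives that the two systems predict in sentence $n$, so $D\le S$. Thus $S^2-y^2\ge3D^2/4$ when $|w|\le D/2$. The bound follows from $|\ell(w)|\le2\mu|w|$.

With two classes, the differences for the other class are $(x-y,-y)$. Its score difference is $\ell_0/(1-y^2/S_0^2)$, where $\ell_0=4x/S_0-4(S_0-T_0)y/S_0^2$. Each $|v_n|$ is at most the number of tokens on which the systems disagree, and every such token counts towards $S_0$. So $D\le S_0$, and the same bound holds with $\mu=4/S_0$. We average the two forms and the two bounds. ∎

Below, $\chi(z)=e^{2\pi iz}$, and $\|z\|$ is the distance from $z$ to the nearest integer. All polygons have rational vertices of $\mathrm{poly}(B)$ bits.

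**Lemma 1.** *In $L^2\mathrm{poly}(B)$ time, we can compute a half-open parallelogram $W$ and a function $g(w)=\sum_{\theta\in\Theta}c_\theta\,\chi(-\theta\cdot w)$, with $\mathcal O(L^2B^3)$ rational frequencies and $\sum_\theta|c_\theta|\le2$, such that*

$$\sum_{w\in\mathbb Z^2}\big|\mathbb P(X=w)-\mathbb 1[w\in W]\,g(w)\big|\le10e^{-B}.$$

*Proof.* Let $v_1,\dots,v_m$ now denote the distinct vectors, with multiplicities $n_j$. Put

$$\Sigma=L^2I+\sum_jn_jv_jv_j^\top,\qquad|\theta|_\Sigma^2=\theta^\top\Sigma\theta.$$

Choose an integer matrix $A$ whose entries are within 1 of those of $B\Sigma^{1/2}$. Since $\Sigma\succeq I$,

$$\tfrac B2|\theta|_\Sigma\le|A^\top\theta|_2\le2B|\theta|_\Sigma.\tag{4}$$

In particular, $0<|\det A|\le12B^2NL^2\le e^B$. Let $W=A[-\frac12,\frac12)^2$. Each row $\theta$ of $A^{-1}$ has $|\theta|_\Sigma\le2/B$, so Hoeffding's inequality gives $\mathbb P(X\notin W)\le4e^{-B^2/32}\le4e^{-B}$.

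*Approximation.* Let $\Gamma=\{\theta\in[0,1)^2:A^\top\theta\in\mathbb Z^2\}$, which has $|\det A|$ elements. Fourier inversion on $\mathbb Z^2/A\mathbb Z^2$ gives

$$\mathbb P(X\in w+A\mathbb Z^2)=\frac1{|\det A|}\sum_{\theta\in\Gamma}\varphi(\theta)\chi(-\theta\cdot w),\qquad\varphi(\theta)=\prod_j\cos(2\pi\theta\cdot v_j)^{n_j}.$$

The set $W$ contains one integer point from each residue class. The restriction of this function to $W$ is therefore within $2\,\mathbb P(X\notin W)\le8e^{-B}$ of the distribution of $X$ in $\ell_1$.

Since $|\cos\pi z|\le e^{-2\|z\|^2}$, we have $|\varphi(\theta)|\le e^{-2E(\theta)}$, where $E(\theta)=\sum_jn_j\|2\theta\cdot v_j\|^2$. Call $\theta\in\Gamma$ *heavy* if $E(\theta)\le B$. Dropping any set of non-heavy frequencies costs at most $|\det A|e^{-2B}\le e^{-B}$ in $\ell_1$. Rounding the coefficients to $\mathrm{poly}(B)$ bits costs at most another $e^{-B}$. It remains to list a superset of the heavy frequencies and evaluate $\varphi$ on it.

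*Discarding cells.* Let $J\in[64L,128L)$ be a power of two, and divide $[0,1)^2$ into cells $\gamma+[0,1/J)^2$. For $\theta$ in the cell of $\gamma$, we have $|2(\theta-\gamma)\cdot v_j|\le1/16$. If $m<500B$, we keep every cell.

Otherwise, we compute $\psi(\gamma)=\sum_j\chi(2\gamma\cdot v_j)$ at all corners, to within 1, by one FFT. If the cell of $\gamma$ contains a heavy frequency, then $\sum_j\|2\gamma\cdot v_j\|^2\le2B+m/128$. As $\cos2\pi z\ge1-20\|z\|^2$, this implies $|\psi(\gamma)|\ge3m/4$.

We keep the cells whose computed modulus is at least $5m/8$. These include all cells with a heavy frequency, and each has $|\psi(\gamma)|\ge m/2$. The vectors $2v_j$ are distinct modulo $J$, so Parseval's identity gives $\sum_\gamma|\psi(\gamma)|^2=J^2m$. We thus keep at most $4J^2/m$ cells. In both cases,

$$m\cdot(\text{number of kept cells})=\mathcal O(L^2B).\tag{5}$$

*Searching a cell.* Let $k_j$ be an integer nearest to $2\gamma\cdot v_j$, and define

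$$q(\theta)=\sum_jn_j(\theta\cdot v_j-k_j/2)^2+L^2|\theta-\gamma|_2^2.$$

Within the cell, $|2\theta\cdot v_j-k_j|\le9/16$, so $|2\theta\cdot v_j-k_j|\le2\|2\theta\cdot v_j\|$. Hence $q(\theta)\le E(\theta)+1$ there.

We find the minimizer $\theta^*$ of $q$ over $\mathbb R^2$ in $\mathcal O(m)$ arithmetic operations. Since $q(\theta)=q(\theta^*)+|\theta-\theta^*|_\Sigma^2$ and $q\ge0$, (4) shows that every heavy $\theta$ in the cell satisfies

$$|A^\top\theta-A^\top\theta^*|_2\le2B\sqrt{B+1}.$$

We enumerate the $\mathcal O(B^3)$ integer vectors $A^\top\theta$ in this disc and put into $\Theta$ those $\theta$ that lie in the cell. Evaluating $\varphi$ at each takes $m\,\mathrm{poly}(B)$ time, so (5) gives the total. ∎

**Lemma 2.** *The sum of $g$ over the integer points of a convex polygon or segment $P\subseteq W$ can be computed to within $e^{-2B}$ in $L^2\mathrm{poly}(B)$ time.*

*Proof.* After clearing denominators, strict inequalities on integer points can be replaced by weak ones, so we may take $P$ to be closed. Barvinok's algorithm (Barvinok, 1994; Barvinok and Pommersheim, 1999) computes in polynomial time an identity

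$$\sum_{w\in P\cap\mathbb Z^2}z^w=\sum_i\pm\frac{z^{a_i}}{\prod_k(1-z^{u_{ik}})}.$$

Here the exponents are integer vectors, $u_{ik}\ne0$, and each product has at most two factors.

For each $\theta\in\Theta$, we evaluate this identity at $z=(\chi(-\theta'_1),\chi(-\theta'_2))$, where $\theta'=\theta+(\eta,\eta^2)$ and $\eta=2^{-\mathrm{poly}(B)}$. For small enough $\eta$ of this form, the shift changes the total by less than $e^{-3B}$, and

$$\eta^2\le|u_{ik}\cdot(\eta,\eta^2)|\le\frac1{2|\det A|}.$$

As $u_{ik}\cdot\theta$ is a multiple of $1/|\det A|$, it follows that $\|u_{ik}\cdot\theta'\|\ge\eta^2$. Every denominator therefore has modulus at least $2^{-\mathrm{poly}(B)}$, and $\mathrm{poly}(B)$ bits of working precision suffice. ∎

**Lemma 3.** *Let $P$ be a parallelogram of area $\mathcal O(B^2L^2)$, and let $V$ be as in Fig. 1. The sum of $g(w)$ over all $w\in V\cap P$ with $\Delta(w)\ge o$ can be computed to within $e^{-B}$ in $L^2\mathrm{poly}(B)$ time.*

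*Proof.* Measure lengths and angles in the Euclidean structure that makes $P$ a unit square. Lagrange–Gauss reduction gives, in polynomial time, a basis $u_1,u_2$ of $\mathbb Z^2$ with lengths $l_1\le l_2$ and an angle between $60^\circ$ and $120^\circ$. Over $P$, the two coordinates in this basis range over intervals of lengths at most $h_1=2/l_1$ and $h_2=2/l_2$. The lattice has covolume $1/\mathrm{area}(P)\le l_1l_2$, so $h_1h_2\le4\,\mathrm{area}(P)$.

*Case $h_2<1$.* All integer points of $P$ lie on one line $w_0+iu_1$. On this line, the condition $\Delta\ge o$ consists of a bounded number of polynomial inequalities in $i$, each of degree at most four. Root isolation splits the relevant points into $\mathcal O(1)$ segments, and we apply Lemma 2 to each.

*Case $h_2\ge1$.* The integer points of $P$ lie in a box $\{w_0+i_1u_1+i_2u_2:0\le i_k<I_k\}$, where $I_1,I_2$ are powers of two and $I_1I_2=\mathcal O(B^2L^2)$. We evaluate $g$ on the whole box by the Taylor method of Anderson and Dahleh (1996). Write $\theta\cdot u_k=(a_k+d_k)/I_k$, with $a_k\in\mathbb Z$ and $|d_k|\le\frac12$. Then

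$$\chi(-\theta\cdot w)=\chi(-\theta\cdot w_0)\prod_{k=1,2}\chi(-a_ki_k/I_k)\,\chi(-d_ki_k/I_k).$$

Replace each factor $\chi(-d_ki_k/I_k)$ by $\mathcal O(B)$ terms of its Taylor series, which gives pointwise error at most $e^{-3B}$ in $g$. Each term is a function of $\theta$ times a function of $i_k$. Thus $\mathcal O(B^2)$ FFTs of size $I_1\times I_2$ give all values of $g$. We test each point exactly and add the values of those that qualify. ∎

**Proof of Theorem 1.** Assume $o>0$. By Lemma 1 and $\mathbb P(|X|>Y)\le4e^{-B}$, the sum of $g$ over $\{w\in V:\Delta(w)\ge o\}$ is within $14e^{-B}$ of $\mathbb P(\Delta\ge o)$.

If $Y>D/2$, then $Y^2\le8BLD\le16BLY$. The square $[-Y,Y]^2$ then has area $\mathcal O(B^2L^2)$, and Line 5 computes the sum by Lemma 3.

If $Y\le D/2$, Proposition 1 gives $|\Delta-\ell|\le\delta$ on $V$. Points with $\ell>o+\delta$ qualify, points with $\ell<o-\delta$ do not, and all others lie in $G$. Lines 6 and 7 therefore compute the sum, by Lemmas 2 and 3 and by (3).

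By (1), the final error is at most $32e^{-B}\le2^{-b}$. Every line takes $L^2\mathrm{poly}(B)$ time. ∎

## B Proofs for Section §4 (Limits of Fast Testing)

Given nonnegative integers $a_1,\dots,a_n$, let $Z$ be the number of $\varepsilon\in\{\pm1\}^n$ with $\sum_i\varepsilon_ia_i=0$. Computing $Z$ is #P-hard. Indeed, counting subsets with sum $\tau$ is #P-complete (Simon, 1977), and appending the number $|2\tau-\sum_ia_i|$ makes $Z$ twice that count.

Let $Q=2^\kappa$ be the least power of two that exceeds $4^n$, $\sum_ia_i$, and a sufficiently large absolute constant. All implied constants below are absolute, so an estimate $Z+\mathcal O(2^n/Q)$ determines $Z$. The next lemma is a counting version, with a gap, of the construction of Manders and Adleman (1978).

**Lemma 4.** *In polynomial time, we can compute integers $K,r$ with $Q\le K\le r\le e^Q$ and the following property. Call an integer $j$ a **root** if $j^2\equiv r^2\pmod K$. Exactly $Z$ roots satisfy $|j|\le\sqrt r/Q$, and all other roots satisfy $|j|>Q\sqrt r$.*

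*Proof.* Let $\pi_1,\dots,\pi_n$ be the first $n$ odd primes, $K_i=\pi_i^{10\kappa}\ge Q^{15}$, and $K=\prod_iK_i$. Choose $h_i=c_iK/K_i$ with $1\le c_i\le2Q$, $h_i\equiv a_i\pmod Q$, and $\pi_i\nmid c_i$. The congruence leaves two candidates for $c_i$ that differ by $Q$, so one of them works.

Then $H=\sum_ih_i\le K/Q^{13}$. Choose $r\in[K^2/Q^6,\,2K^2/Q^6]$ with $Qr\equiv H\pmod K$. We have $\ln r=\mathcal O(\kappa n\log2n)\le Q$.

Modulo the odd prime power $K_i$, the number $H\equiv h_i$ is a unit, so the square roots of $H^2$ are $\pm h_i$. Hence $j$ is a root exactly when $Qj\equiv\sum_i\varepsilon_ih_i\pmod K$ for some $\varepsilon$, and this $\varepsilon$ is unique.

If $|j|\le Q\sqrt r$, then $|Qj|\le2K/Q<K-H$, so the congruence is an equality. Roots in this range thus come from sign vectors with $Q\mid\sum_i\varepsilon_ih_i$, that is, with $\sum_i\varepsilon_ia_i=0$. Conversely, each such vector gives a root with $|j|\le H/Q\le\sqrt r/Q$. ∎

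We call the two kinds of roots *near* and *far*. Let $\beta_\nu(k)=4^{-\nu}\binom{2\nu}{\nu+k}$. Multiplying successive ratios gives, for $|k|\le\nu$,

$$\ln\frac{\beta_\nu(k)}{\beta_\nu(0)}=-2\sum_{i=1}^{|k|}\operatorname{artanh}\frac{2i-1}{2\nu+1}\le-\frac{k^2}{\nu+\frac12}.\tag{6}$$

When $|k|\le\nu/2$, the two sides differ by $\mathcal O(k^4/\nu^3)$.

**Proof of Theorem 2.** Put

$$U=2r^6,\quad M=U^2K,\quad k_0=Ur,\quad z_0=M/4+k_0,\quad\rho=\lceil(1+2^{-20})z_0\rceil.$$

Let $\omega=\beta_\rho(z_0+1)/\beta_\rho(z_0)=(\rho-z_0)/(\rho+z_0+1)$, so that $\lambda=-\ln\omega\in[14,15]$. Choose an integer $\nu$ with

$$\frac1{U^2r}\le\frac1{\nu+\frac12}-\frac\lambda M\le\frac2{U^2r}.\tag{7}$$

Any such $\nu$ lies in $[M/18,M/14]$. One exists because consecutive values of $1/(\nu+\frac12)$ in that range differ by $\mathcal O(M^{-2})$.

*Test sets.* For even $T\ge2\rho+4\nu$, take the following sentences.

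| Number | Gold | One system | The other system |
|---|---|---|---|
| $2\rho$ | $+-$ | $+-$ | $-+$ |
| $2\nu$ | $+---$ | $++++$ | $----$ |
| $T/2-\rho-\nu$ | $+$ | $+$ | $+$ |
| $T-2\rho-4\nu$ | $-$ | $+$ | $+$ |

The totals are $T$ and $S=4T$. Suppose that A holds the first listed output on $\rho+z$ sentences of the first row and $\nu+k$ of the second. Under the null distribution, $z\sim\beta_\rho$ and $k\sim\beta_\nu$ are independent. Also $(x,y)=(2z+2k,8k)$, so (2) becomes

$$\Delta=\frac{2Tz}{T^2-4k^2}.$$

The first test set has $T=M+2k_0$ and observed outcome $(z,k)=(z_0,k_0)$. The second has $T=M+2k_0-2$ and observed outcome $(z_0-1,k_0)$. Both exist because $2\rho+4\nu\le0.8M$. Let $p_1,p_2$ be their $p$-values. The conditions $\Delta\ge o$ read, respectively,

$$z\ge z_0+\frac{k_0^2-k^2}M,\qquad z\ge z_0-1+\frac{k_0^2-k^2}{M'},\qquad\text{where }M'=M-\frac{2k_0-1}{z_0-1}.$$

Here $0<1/M'-1/M=\mathcal O(k_0/M^3)$.

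For $|k|<k_0$, let $d_k=\lceil(k_0^2-k^2)/M\rceil\in[1,r^2]$, and call $k$ a *tie* if $M\mid k_0^2-k^2$. The ties are exactly the numbers $Uj$ with $j$ a root and $|j|<r$. Replacing $M$ by $M'$ raises the fraction by a positive amount less than $1/M$. So the least qualifying $z$ is $z_0+d_k$ in the first test. In the second test, it is $z_0+d_k$ at ties and $z_0+d_k-1$ elsewhere.

*Tail estimates.* Let $F(d)=\mathbb P(z\ge z_0+d)$ and $F_0=\beta_\rho(z_0)/(1-\omega)$. Log-concavity of $\beta_\rho$ gives $F(d)\le F_0\omega^d$ for every real $d$. Within $2r^2$ steps of $z_0$, successive ratios of $\beta_\rho$ equal $\omega(1+\mathcal O(r^2/M))$. Also $\omega^{r^2}\le1/M$. Hence

$$F(d)=F_0\,\omega^d\big(1+\mathcal O(r^4/M)\big)\qquad\text{for integers }0\le d\le r^2.\tag{8}$$

Define $\Lambda=2F_0\beta_\nu(0)\omega^{k_0^2/M}$ and $h(k)=e^{\lambda k^2/M}\beta_\nu(k)/\beta_\nu(0)$. By (6) and (7),

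$$h(k)\le e^{-k^2/(U^2r)}.$$

Each $k$ contributes at most $h(k)$ to $p_1/\Lambda$. It contributes at most $\omega^{-1}h(k)e^{\lambda k^2(1/M'-1/M)}=\mathcal O(e^{-k^2/(2U^2r)})$ to $p_2/\Lambda$. The values $|k|\ge k_0$ therefore contribute $\mathcal O(Me^{-r/2})=\mathcal O(1/r)$ in total, and $p_1,p_2=\mathcal O(k_0\Lambda)$.

*Recovering $Z$.* By (8), each $|k|<k_0$ contributes $\mathcal O(r^4/M)$ to $(p_1-\omega p_2)/\Lambda$, plus $(1-\omega)h(k)$ if it is a tie. Since $k_0r^4/M\le1/r$,

$$\frac{p_1-\omega p_2}{(1-\omega)\Lambda}=\sum_{\text{roots }|j|<r}h(Uj)+\mathcal O(1/r).$$

By (6) and (7), each near root has $h(Uj)=1-\mathcal O(Q^{-2})$. The far roots add at most $2re^{-Q^2}$. The expression is thus $Z+\mathcal O(2^n/Q)$.

Both test sets have $N\ge M/2$, so relative errors of $1/N$ change the expression by only $\mathcal O(k_0/M)$. Stirling's formula gives $\ln\Lambda$ to within $\mathcal O(1/M)$ in polynomial time, as all factorials involved have arguments of order $M$. All counts have $\mathcal O(\log r)$ bits. Two queries therefore determine $Z$. ∎

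**Proof of Theorem 3.** It suffices to treat $C=3$, since each further class can receive one item that both systems label correctly. Put $u=Kr^8$ and $\rho=r^3u^2$. For an integer $u'\ge r^8u^2$, take the following items.

| Number | Gold | A | B |
|---|---|---|---|
| $1$ | 1 | 1 | 3 |
| $2r-1$ | 3 | 1 | 3 |
| $u-r-1$ | 3 | 1 | 1 |
| $\rho$ | 2 | 2 | 3 |
| $\rho$ | 2 | 3 | 2 |
| $u'-3\rho$ | 3 | 2 | 2 |

If these number $N_0$ in total, add $u^4N_0$ items on which all three labels are 3.

After a permutation, suppose that A predicts 1 on $r+j$ items of the first two rows, and predicts 2 on $\rho+z$ items of gold class 2. Then $j\sim\beta_r$ and $z\sim\beta_\rho$. Let $\mathcal E$ be the event that A predicts 1 on the first item. The variable $z$ is independent of $(j,\mathcal E)$, and $\mathbb P(\mathcal E\mid j)=(1+j/r)/2$. In the observed outcome, $\mathcal E$ holds, $j=r$, and $z=0$.

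The three differences in $F_1$ satisfy

$$\Delta_1=\begin{cases}2/(u+j)&\text{on }\mathcal E,\\-2/(u-j)&\text{otherwise,}\end{cases}\qquad\Delta_2=\frac{4z(u'-\rho)}{u'^2-z^2},\qquad|\Delta_3|\le u^{-4}.$$

*Test sets.* Let $\gamma=2u^3(u'-\rho)/u'^2$. At $u'=r^8u^2$, it exceeds $K+1$. It then decreases to zero in steps of at most $2/(r^{16}u)$. By bisection, we find two values of $u'$ with

$$\frac1{8r^2u}\le|\gamma-K|\le\frac1{4r^2u},$$

one with $\gamma<K$ and one with $\gamma>K$. Let $p_-$ and $p_+$ be the corresponding $p$-values.

*Comparing the tests.* We may restrict to $|z|\le r^2u$ and $j<r$. By Hoeffding's inequality, this discards probability $\mathcal O(e^{-r})$. Let $\Phi=\frac{u^3}2(\Delta_1+\Delta_2+\Delta_3)$, a positive multiple of $\Delta$.

Outside $\mathcal E$, we have $\Phi\le-u^2/2+\mathcal O(Kr^2u)<0$, whereas the observed value $\Phi_{\mathrm{obs}}$ is positive. On $\mathcal E$, the identity $u^3/(u+j)=u^2-uj+j^2-j^3/(u+j)$ gives

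$$\Phi-\Phi_{\mathrm{obs}}=I+(\gamma-K)z+\mathcal O(r^{-5}),\qquad I=(r-j)(u-r-j)+Kz\in\mathbb Z.$$

Since $|(\gamma-K)z|\le1/4$, the two tests agree when $I\ne0$.

As $K\mid u$, the equation $I=0$ has an integer solution $z=z_j$ exactly when $j$ is a root. That solution satisfies $u/(2K)\le-z_j\le ru$. Then $|(\gamma-K)z_j|\ge r^{-3}/16$, which dominates the error term. The outcome therefore counts towards $p_-$ and not towards $p_+$.

*Recovering $Z$.* Using (1) and $\beta_r(0)\beta_\rho(0)\ge1/(9r\rho)$, we obtain

$$\frac{p_--p_+}{\beta_r(0)\beta_\rho(0)}=\sum_{\text{roots }|j|<r}\Big(1+\frac jr\Big)\frac{\beta_r(j)}{\beta_r(0)}\,\frac{\beta_\rho(z_j)}{\beta_\rho(0)}+\mathcal O(1/r).$$

By (6) and $z_j^2/\rho\le1/r$, each near root contributes $1+\mathcal O(1/Q)$. The far roots contribute $\mathcal O(re^{-Q^2/2})$ in total. The expression is again $Z+\mathcal O(2^n/Q)$.

Since $N\ge u^4\rho$, absolute errors of $1/N$ change it by $\mathcal O(r/u^4)$. Stirling's formula gives the normalizer to relative error $\mathcal O(1/r)$, and all counts have $\mathcal O(\log r)$ bits. Two queries therefore determine $Z$. ∎

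**Proof of Proposition 2.** We may assume that all items are at most $\tau$. Write each as a vector $u_i$ of two digits in base $\lceil\sqrt{\tau+1}\rceil$. As usual, trying each of the $n+1$ possible carries reduces the problem to deciding whether some subset of the $u_i$ has a given vector sum $c$.

Put $\sigma=\sum_iu_i$, and take the vectors

$$4u_1,\ \dots,\ 4u_n,\qquad(1,4)-2\sigma\pm2(2c-\sigma).$$

They sum to $(2,8)$, and every signed sum has even coordinates. If the last two vectors receive equal signs, the first coordinate is $2$ modulo $4$. If they receive opposite signs, the sum is $4\big(\sum_i\varepsilon_iu_i\pm(2c-\sigma)\big)$. Hence some signed sum vanishes exactly when some subset sums to $c$.

Realize each vector $(x_n,y_n)$ as one sentence. It has $|x_n|$ positive tokens found by only one system and $|y_n-x_n|$ negative tokens marked by only one system, with the systems chosen according to the signs. The resulting totals $T',S'$ are even.

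A positive token found by both systems adds $(2,4)$ to the totals, and a negative token marked by both adds $(0,2)$. One more sentence of such tokens thus gives $T=4S'+8$ and $S=4T+2$. We have $N=n+3$ and $L=\mathcal O(n\sqrt\tau)$.

Now $Sx-Ty=T(4x-y)+2x$, every outcome has $|x|\le T/4$, and $o=16/(S^2-64)$.

- If $y\ne4x$, then $|\Delta|\ge4T/S^2>o$.
- If $y=4x\ne0$, then $|\Delta|=8|x|/(S^2-16x^2)\ge o$.

Therefore $p=1-\mathbb P(X=0)$. This equals 1 if no subset sums to $c$, and is at most $1-2^{-n-2}$ otherwise. Taking $b=n+4$ distinguishes the two cases. ∎
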